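\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{asu}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1} (#2).\ }
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\dbar}{\bar\partial}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Localized loads and missing minima]{Localized Loads and Missing
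Minima in Wide Neural PDE Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A neural solver for a differential equation can fail to attain its best loss
when the target is built from colliding neurons. We show that no such tuning
is needed in two basic one-dimensional models: Gaussians with trainable
centres and tanh neurons with trainable biases. For every nonzero load that
vanishes on some interval, all critical values of the loss lie above a
positive level independent of the width. The minimum is therefore unattained
at every large width, and any gradient flow that passes below this level
escapes to infinity. Adding kernel derivatives up to a fixed order does not
restore attainment. For tanh networks and a load with a jump, the $P$ biases
of an optimal state collapse onto $O(\log P)$ points.
\end{abstract}
\maketitle

\section{Introduction}

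A coercive energy bounds the output of a neural solver but need not bound
its parameters. Zuazua \cite{Zua} called this the \emph{coercivity gap} and
exhibited it by taking a Gaussian derivative as the exact solution.
Fern\'andez \cite{Fer} found all missing limits for translates of a smooth
kernel on the line. He showed that adding them restores attainment, and that
at a fixed width nonattainment holds on an open set of targets near a
two-neuron collision.

In these results the target is chosen to suit the network. In a boundary
value problem the load is given first, and the width is then increased until
the error is acceptable. Does the gap occur for ordinary loads, and does it
go away as neurons are added?

We answer both questions for the two fixed-shape models in the
one-dimensional experiments of \cite{Fer}. For \emph{every} nonzero compactly
supported load, smooth or not, the gap occurs at \emph{every} sufficiently
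large width. In fact the loss has no accurate critical point at any width.

\subsection{Contributions}
We prove the following.
\begin{itemize}[leftmargin=2.5em]
\item \textbf{No accurate stationary points.}
Stationary networks obey an error bound from below that is uniform in the
width, weights and centres (Theorem~\ref{thm:floor}). This holds for all
localized loads, and for an arbitrary load after adding almost any multiple
of a point source (Proposition~\ref{prop:loads}).

\item \textbf{No completion of bounded order.}
The obstruction survives the addition of derivative features up to any fixed
order. In particular, completing pairs of neurons does not suffice at large
width (Corollary~\ref{cor:main}).

\item \textbf{Condensation.}
If the load has a jump, an optimal completed tanh network of width $P$ has
only $O(\log P)$ distinct biases (Theorem~\ref{thm:cond}).

\item \textbf{Unbounded growth exponents.}
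The exponent relating weight size to distance from the optimal state tends to
infinity with the width (Theorem~\ref{thm:growth}).
\end{itemize}

\subsection{Related work}
Three lines of work bear on these results.

\smallskip\noindent\textbf{Nonattainment and completion.}
Nonclosedness of network classes is studied in \cite{PRV,MKC}, and
nonexistence of empirical minimizers in \cite{LMQ}. The closest result to
ours is \cite[Theorem~3.3]{Fer}, whose open set of targets depends on the
width. Later work describes the Gaussian completion in the plane \cite{FZ}
and the limits of one-dimensional shallow tanh networks \cite{BGMP}.
Experiments in \cite{MMS} find that training often ends in collisions, more
often for rough targets. We know of no earlier theorem that excludes accurate
critical points at all widths for a class such as the compactly supported
loads.

\smallskip\noindent\textbf{Approximation with free nodes.}
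Coalescing nodes are a classical topic \cite{Bra}. Repeated poles are optimal
in some problems of real-pole rational approximation to the exponential
\cite{NW,Bor}. For zeros and poles of best rational approximants to
nonanalytic functions, see \cite{ABK}. Our starting point is that a transform
of the residual has double zeros at stationary nodes. This is the familiar
optimality condition of least-squares rational approximation \cite{ML,BY}.

\smallskip\noindent\textbf{Gaps and complex analysis.}
We turn those double zeros into a gap between the local frequencies of the
network and those of its residual. For Gaussians we use H\"ormander's
$\dbar$-estimate \cite{Hor} with a singular weight, as is done for
interpolation in \cite{BO}. Our weight is built from a fractional power of the
transformed residual. For tanh we use estimates of Bernstein--Walsh type.
That a function vanishing on an interval cannot have large spectral gaps is a
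classical principle \cite{Lev}. Our proof of the version needed here follows
the wave-packet approach to Holmgren's theorem \cite{Sjo}.

\section{Preliminaries}

An example shows what stationarity demands of the target. We then fix the
models and the class of loads.

\subsection{A piecewise constant load}
Let $g$ solve $-g''+g=\mathbf 1_{(0,1)}$ on $(-1,1)$ with homogeneous Neumann
conditions. Up to a constant, the Ritz energy is $\frac12\|u-g\|_{H^1}^2$.
Take
\[
u=w_0+\sum_{k=1}^Pw_k\tanh(x-b_k)
\]
with distinct biases and nonzero weights. With $\tau=\tanh x$ and
$t=\tanh b$,
\begin{equation}\label{eq:mobius}
\tanh(x-b)=\frac{\tau-t}{1-t\tau}=-t+(1-t^2)\frac{\tau}{1-t\tau}.
\end{equation}
Put $q(\tau)=\prod_k(1-t_k\tau)$. Variations of the weights span
$V=\{p/q:\deg p\le P\}$. Variations of weights and biases together span
$T=\{p/q^2:\deg p\le2P\}$. At a critical point $u\in V$ and $g-u\perp T$, so
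\[
\dist(g,V)=\dist(g,T).
\]
Thus adding $P$ dimensions must bring no improvement. In the limiting case
$q=1$, this says that the orthogonal polynomial coefficients of $g$ of degrees
$P+1,\dots,2P$ all vanish. There are $P$ biases available to meet these $P$
conditions, so counting parameters gives no obstruction. Nevertheless,
Theorem~\ref{thm:cond} shows that no real biases meet them once $P$ is large.

\subsection{Variational and model preliminaries}\label{sec:models}
We consider the models
\begin{align*}
&\text{(G)}&&\Omega=\R,&&K(x)=e^{-x^2/2},&&
u_\theta=\textstyle\sum_{k=1}^Pw_kK(\cdot-b_k),\\
&\text{(T)}&&\Omega=(-a,a),&&K(x)=\tanh x,&&
u_\theta=w_0+\textstyle\sum_{k=1}^Pw_kK(\cdot-b_k),
\end{align*}
where $0<a<\infty$ and $\theta=(w,b)$ is an arbitrary real vector. Let
$\cM_P$ be the set of these functions.

Fix an integer $m\ge1$. Let $H$ be $H^m(\Omega)$ with an equivalent inner
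product such that $(v,\varphi)_H=\langle Lv,\varphi\rangle$ for $v\in H$ and
$\varphi\in C_c^\infty(\Omega)$, where $L$ is a differential operator with
constant coefficients. Both pairings are extended bilinearly to complex
functions. For a real target $g\in H$, the \emph{loss} and the \emph{load}
are
\[
J(v)=\tfrac12\|v-g\|_H^2,\qquad f=Lg\in\mathcal D'(\Omega).
\]
This includes the Ritz energy of $-g''+g=f$, with or without boundary
penalties. For $m=2$ it includes the squared residual of $-g''+g=f_0$, with
boundary penalties in (T). In that case $f=f_0-f_0''$.

\smallskip\noindent\textbf{Block states.}
In (G), a \emph{block state} is a function
\begin{equation}\label{eq:block}
u=\sum_{j=1}^Q\sum_{r=0}^{\nu_j-1}w_{j,r}K^{(r)}(\cdot-b_j),
\qquad w_{j,\nu_j-1}\ne0,
\end{equation}
with real coefficients and distinct real centres. In (T) we add a term
$\sum_{r=-\nu_-}^{\nu_+}c_re^{2rx}$, where $\nu_\pm\ge0$ and
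$c_{\pm\nu_\pm}\ne0$ if $\nu_\pm>0$. It accounts for biases at $\pm\infty$.
The numbers $\nu_j$ and $\nu_\pm$ are the \emph{multiplicities}. We write
$\deg u$ for their sum, $\nu(u)$ for the largest one (zero if there are none),
and $Q(u)=Q$. Set
\[
\cC_P=\{\text{block states }u:\deg u\le P\}.
\]

In both models $\cC_P$ is the closure of $\cM_P$ and is weakly sequentially
closed. For (G) this is \cite[Theorem~3.2]{Fer}. For (T), use
\eqref{eq:mobius} and $e^{2x}=(1+\tau)/(1-\tau)$. By partial fractions, block
states are exactly the real rational functions of $\tau$ with all poles in
\[
E=(\R\cup\{\infty\})\setminus(-1,1),
\]
and the multiplicities are the orders of the poles. Hence $\cC_P$ consists of
the functions $p(\tau)/\prod_{k\le P}(1-t_k\tau)$ with $\deg p\le P$ and
$t\in[-1,1]^P$. Its intersection with a closed ball is compact. Distinct
$t_k\in(-1,1)$ give a dense subset contained in $\cM_P$.

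It follows that $J$ has a minimizer on $\cC_P$. Every minimizing sequence in
$\cM_P$ has a subsequence converging weakly to such a minimizer. The
convergence is strong, because the distances to $g$ converge. Also
\begin{equation}\label{eq:dense}
\inf_{\cM_P}J=\min_{\cC_P}J\longrightarrow0\qquad(P\to\infty).
\end{equation}
Indeed, $\widehat K$ has no zeros in (G), and $\cC_P$ contains the
polynomials in $\tau$ of degree at most $P$ in (T).

\smallskip\noindent\textbf{Stationary states.}
A block state is \emph{stationary} if the derivative of $J$ with respect to
each coefficient and each centre $b_j$ is zero. Equivalently,
\begin{equation}\label{eq:stat}
\bigl(g-u,K^{(r)}(\cdot-b_j)\bigr)_H=0\qquad(1\le j\le Q,\ 0\le r\le\nu_j),
\end{equation}
and, in (T), $(g-u,e^{2rx})_H=0$ for $-\nu_-\le r\le\nu_+$. Then
$u\perp g-u$, so
\begin{equation}\label{eq:apriori}
\|u\|_H\le\|g\|_H,\qquad\|g-u\|_H\le\|g\|_H.
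\end{equation}
Minimizers on $\cC_P$ are stationary. If $\theta$ is a critical point of
$\theta\mapsto J(u_\theta)$, then $u_\theta$ is stationary with
$\nu(u_\theta)\le1$. To see this, merge equal centres and discard those of
total weight zero. Each remaining centre carries a neuron of nonzero weight,
and the two equations for that neuron give \eqref{eq:stat}.

\smallskip\noindent\textbf{Loads.}
Given $x_0\in\Omega$ and a real $\chi\in C_c^\infty(\Omega)$ equal to $1$ near
$x_0$, set
\[
F(\Lambda,\xi)=\bigl\langle f,\
\chi\,e^{-i\xi(x-x_0)-\Lambda(x-x_0)^2/2}\bigr\rangle .
\]
\begin{asu}\label{asu}
There is $x_0\in\Omega$ such that, for every $\delta\in(0,1)$,
\[
\max_{|\xi-\Lambda|\le\delta\Lambda}|F(\Lambda,\xi)|\ge e^{-\delta\Lambda}
\qquad\text{for all sufficiently large }\Lambda .
\]
\end{asu}
Changing $\chi$ changes $F$ by $O(e^{-c\Lambda})$ for $|\xi|\le2\Lambda$, so
the assumption does not depend on $\chi$. If $f$ is analytic near $x_0$, a
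contour shift makes the maximum exponentially small. Thus the assumption asks
for a failure of analyticity that is visible at all large frequencies. In
particular, it implies that $g$ is not a block state.

We say that $f$ has a \emph{jump} at $x_0$ if it is not $C^\infty$ near
$x_0$, but is there the sum of a multiple of the Dirac mass $\delta_{x_0}$ and
a function that is $C^\infty$ up to $x_0$ from each side. This covers point
sources and jumps in any derivative.

\begin{proposition}[Admissible loads]\label{prop:loads}
Assumption~\ref{asu} holds in each of the following cases.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $f\ne0$, and $f$ vanishes on a nonempty open subinterval of $\Omega$.
\item $f$ has a jump at some point of $\Omega$.
\item $f=f_1+t\delta_{x_0}$, where $f_1$ is any fixed load and $t$ lies
outside a subset of $\R$ of Hausdorff dimension zero.
\end{enumerate}
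\end{proposition}
Appendix~\ref{app:loads} contains the proof.

\section{Main results: missing minima at all large widths}

Assumption~\ref{asu} is in force throughout this section. Constants may
depend on $g$ and on the space $H$. Unless stated otherwise, the results hold
in both models.

\subsection{Stationary states cannot be accurate}

\begin{theorem}[An error floor independent of the width]\label{thm:floor}
For every integer $\nu\ge1$ there is $\varepsilon_\nu>0$ such that every
stationary block state $u$ with $\nu(u)\le\nu$, of any degree, satisfies
\[
J(u)\ge\varepsilon_\nu .
\]
\end{theorem}
The theorem is proved for (G) in Appendix~\ref{app:gauss} and for (T) in
Appendix~\ref{app:tanh}. Together with \eqref{eq:dense} it gives the
following.

\begin{corollary}[Nonattainment and escape]\label{cor:main}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item At every width, all critical values of $\theta\mapsto J(u_\theta)$ are
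at least $\varepsilon_1$.
\item For all sufficiently large $P$, $J$ has no minimizer on $\cM_P$.
\item If a solution of $\dot\theta=-\nabla_\theta J(u_\theta)$ ever reaches a
loss below $\varepsilon_1$, then $\|\theta(t)\|_2\to\infty$ as $t\to\infty$.
\item If $u_P$ minimizes $J$ on $\cC_P$, then $\nu(u_P)\to\infty$ as
$P\to\infty$. For each fixed $\nu\ge1$ and all large $P$, $J$ has no
minimizer on $\{u\in\cC_P:\nu(u)\le\nu\}$.
\end{enumerate}
\end{corollary}
The full completion restores attainment \cite[Corollary~3.1]{Fer}. By (iv),
its derivative blocks of arbitrarily high order are needed already for a
single fixed load.

\begin{remark}[Roughness alone is not enough]
Suppose that $g=u_\theta$ has distinct centres and nonzero weights. Then the
Hessian of the loss at $\theta$ is positive definite. By the implicit function
theorem, all nearby targets admit a strict local minimizer with loss below
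$1/n$. For each $n$, these neighbourhoods over all widths form a dense open
subset of $H$. By Baire's theorem, a residual set of targets admits
arbitrarily accurate local minimizers. So Assumption~\ref{asu} cannot be
replaced by mere lack of smoothness. By Proposition~\ref{prop:loads}(iii),
these targets are exceptional in the sense of measure.
\end{remark}

\subsection{Optimal biases condense}
In the tanh model we can also count the surviving centres.

\begin{theorem}[Few distinct biases]\label{thm:cond}
In model \textup{(T)}, stationary block states $u$ of degree $N$ satisfy
$Q(u)=o(N)$ as $N\to\infty$, uniformly in $u$. If $f$ has a jump, then
\[
Q(u)\le C\log N\qquad(N\ge2).
\]
\end{theorem}
At an ordinary critical point $Q(u)=N$. Hence there is $N_0$ such that every
critical point, at any width, realizes a function in $\cM_{N_0}$.

The theorem also applies to the minimizers $u_P$. Suppose that $f$ has a
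jump, and take a minimizing sequence of width $P\ge2$ whose biases converge in
$[-\infty,\infty]$. Their limits take at most $C\log P+2$ values, so at least
$cP/\log P$ neurons share one limit. The identification of these limits with
the centres of $u_P$ is made in Appendix~\ref{app:cons}.

\subsection{Coefficient growth worsens with the width}

\begin{theorem}[Cost of approaching the optimum]\label{thm:growth}
Let $u_P$ minimize $J$ on $\cC_P$, with $\nu=\nu(u_P)\ge2$. If networks
$u_{\theta_n}$ of width $P$ converge to $u_P$ in $H$, then their weight
vectors $w^{(n)}$ satisfy, for some $c_P>0$ and all large $n$,
\[
\|w^{(n)}\|_2\ge c_P\,\|u_{\theta_n}-u_P\|_H^{-(\nu-1)/2}.
\]
In model \textup{(G)} the exponent is sharp.
\end{theorem}
The pair collision of \cite[Theorem~3.3]{Fer} corresponds to the exponent
$1/2$. By Corollary~\ref{cor:main}(iv), the exponent tends to infinity with
$P$. In (T), for a load with a jump, it is at least $cP/\log P$ for large
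$P$. The corollary and this theorem are proved in Appendix~\ref{app:cons}.

\section{Discussion and perspectives}

For these models, a localized source is enough to produce the coercivity gap,
and adding neurons does not remove it. A gradient flow either stays above a
fixed error level or leaves every bounded set. Convergence to a finite
critical point is therefore incompatible with arbitrarily high accuracy.

The theorems concern one space dimension, a fixed slope or variance, and
exactly integrated quadratic losses. Three questions remain open.
\begin{itemize}[leftmargin=2.5em]
\item \textbf{Trainable scales.} With free slopes, the poles of a tanh network
can approach the domain, and our estimates do not apply. Are collisions still
typical at large width?
\item \textbf{Several variables.} The Gaussian proof uses that
$|R|^{-2\kappa}$ is not integrable near a double zero of $R$ when
$\frac12\le\kappa<1$. This fails at a nondegenerate double point in $\C^d$,
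$d\ge2$.
\item \textbf{Thresholds.} We have not estimated $\varepsilon_\nu$ or the
width at which attainment stops. Explicit values would show which derivative
orders a completion algorithm needs for a given accuracy.
\end{itemize}

\appendix
\section{Proofs of the main results}

We write $z=x+iy$, $D(z,\rho)$ for the open disc, and $dA$ for area measure.
Constants $c,C>0$ may change from line to line.

\subsection{Gaussian translates}\label{app:gauss}
For a tempered distribution $v$, let $\Gamma v(z)=\langle v,K(\cdot-z)\rangle$.
This is the entire extension of $K*v$. We use two classical results.
\begin{enumerate}[leftmargin=2.5em]
\item[(B)] Up to a constant factor, $\Gamma$ is a unitary map from
$L^2(\R;\C)$ onto the space $\mathcal F$ of entire functions with
$\|\Phi\|_{\mathcal F}^2=\int|\Phi|^2e^{-y^2}dA<\infty$. This is Bargmann's
theorem \cite{Bar}, since $e^{z^2/4}\Gamma v(z)$ is a constant multiple of the
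Bargmann transform of $v$ at $z/\sqrt2$.
\item[(H)] Let $\phi\not\equiv-\infty$, and let $\phi-c|z|^2$ be subharmonic
on $\C$ for some $c>0$. If $\int|h|^2e^{-\phi}dA<\infty$, then $\dbar w=h$ has
a solution with $\int|w|^2e^{-\phi}dA\le c^{-1}\int|h|^2e^{-\phi}dA$
\cite[\S2.2]{Hor}.
\end{enumerate}

The key lemma says that, away from the real axis, the transform of a
stationary network is small wherever that of its residual is not. Its
constants are independent of the number and location of the centres.

\begin{lemma}[Exclusion principle]\label{lem:excl}
Given $m,\nu\ge1$, there are $\epsilon,\eta\in(0,\frac12)$ and $d_0\ge1$ with
the following property. Let $u$ be as in \eqref{eq:block}, with
$\nu(u)\le\nu$ and $\|u\|_{L^2}\le1$. Let $R$ be an entire function that
vanishes to order at least $\nu_j+1$ at each $b_j$ and satisfies
$|R(z)|^2\le(1+y^2)^me^{y^2}$. Suppose that $d\ge d_0$,
$3d\le\im z_1\le9d$, and
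\[
|R(z_1)|\ge e^{(\im z_1)^2/2-\eta d^2}.
\]
Then $|\Gamma u(\zeta)|\le e^{(\im\zeta)^2/2-\eta d^2}$ for
$|\zeta-z_1|\le\epsilon d/4$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $m$ and $\nu$. Set
\[
\kappa=\frac{\nu}{\nu+1},\quad\sigma=1-\kappa,\quad M=\frac{2m}{\sigma},\quad
v(z)=\log|R(z)|^2-y^2-m\log(M+y^2).
\]
Then $v\le0$. The second derivative of $\log(M+y^2)$ is at most $2/M$. Hence,
for every $h\in\C$, in the sense of distributions,
\begin{equation}\label{eq:curv}
\Delta\bigl(y^2+\kappa v(z-h)\bigr)\ge2\sigma-2m/M=\sigma .
\end{equation}

\step{1}{A good circle}
We claim that for each $\epsilon\in(0,\frac12)$ there is $s\in[d,2d]$ such
that $R$ has no zero on the circle $|z-z_1|=s$, and
\begin{equation}\label{eq:circle}
v(z-h)\le v(z)+C\sqrt\epsilon\,d^2\qquad(|z-z_1|=s,\ |h|\le\epsilon d).
\end{equation}
We have $|R(z_1)|\ge1$, and $|R|\le e^{Cd^2}$ on $D(z_1,16d)$. Let
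$\alpha_1,\dots,\alpha_n$ be the zeros of $R$ in $D(z_1,8d)$, with
multiplicity. Jensen's formula gives $n\le Cd^2$. The entire function
\[
R_1(z)=R(z)\prod_{l=1}^n\frac{d}{z-\alpha_l}
\]
satisfies $|R_1(z_1)|\ge8^{-n}$. By the maximum principle,
$|R_1|\le e^{Cd^2}$ on $D(z_1,16d)$. Thus $Cd^2-\log|R_1|$ is nonnegative and
harmonic on $D(z_1,8d)$, with value $O(d^2)$ at the centre. By Harnack's
inequality its gradient is $O(d)$ on $D(z_1,4d)$. The gradient of
$y^2+m\log(M+y^2)$ is also $O(d)$ there. For $|z-z_1|=s\in[d,2d]$ and
$|h|\le\epsilon d$, it follows that
\[
v(z-h)-v(z)\le C\epsilon d^2
+2\sum_{l=1}^n\log\Bigl(1+\frac{\epsilon d}{|s-|\alpha_l-z_1||}\Bigr),
\]
provided that $s\ne|\alpha_l-z_1|$ for all $l$. Since $\log(1+t)\le\sqrt t$,
each logarithm has mean at most $3\sqrt\epsilon$ over $s\in[d,2d]$. Choosing
$s$ where the sum is at most its mean proves the claim.

\step{2}{A weight built from the residual}
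Define
\[
v^*(z)=\max_{|h|\le\epsilon d}
\Bigl[\kappa v(z-h)-\frac\sigma8|z-h-z_1|^2\Bigr].
\]
This function is continuous with values in $[-\infty,0]$. By \eqref{eq:curv},
$y^2+v^*-\frac\sigma8|z|^2$ is a supremum of subharmonic functions, and so is
subharmonic. On the good circle, $|z-h-z_1|\ge d/2$, and \eqref{eq:circle}
gives
\[
v^*\le\kappa v+C\sqrt\epsilon\,d^2-\sigma d^2/32 .
\]
Fix $\epsilon$ so small that this forces $v^*<\kappa v$ on the circle, and
hence near it. Set $\eta=\epsilon^2/200$.

Let $W=\max(\kappa v,v^*)$ in $D(z_1,s)$ and $W=\kappa v$ elsewhere, and put
$\phi=y^2+W$. Then $\phi-\frac\sigma8|z|^2$ is subharmonic on $\C$, and
$W\le0$. Since $\im z_1>s$, we have $W=\kappa v$ near the real axis. Finally,
$W(z_1+h)\ge\kappa v(z_1)$ for $|h|\le\epsilon d$. For large $d$ the
hypothesis on $R(z_1)$ therefore gives
\begin{equation}\label{eq:Wlow}
W\ge-3\eta d^2\qquad\text{on }D(z_1,\epsilon d).
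\end{equation}

\step{3}{A test function orthogonal to the network}
Fix $\zeta$ with $|\zeta-z_1|\le\epsilon d/4$ and let
\[
k(z)=e^{-(\im\zeta)^2/2}\,\Gamma[K(\cdot-\bar\zeta)](z)
=\sqrt\pi\,e^{-(\im\zeta)^2/2-(z-\bar\zeta)^2/4}.
\]
Then $|k(z)|^2e^{-y^2}=\pi e^{-|z-\zeta|^2/2}$. For large $d$, choose a smooth
$\psi:\C\to[0,1]$ with $|\nabla\psi|\le1$ that equals $1$ on
$D(\zeta,\epsilon d/4)$ and is supported in $D(\zeta,\epsilon d/2)$. By (H)
and \eqref{eq:Wlow}, there is $w$ with $\dbar w=k\,\dbar\psi$ and
\[
\int|w|^2e^{-\phi}dA
\le Ce^{3\eta d^2}\int_{|z-\zeta|\ge\epsilon d/4}e^{-|z-\zeta|^2/2}dA
\le Ce^{3\eta d^2-\epsilon^2d^2/32}\le Ce^{-3\eta d^2}.
\]
The function $\Phi=\psi k-w$ is entire. Since $e^{-y^2}\le e^{-\phi}$ and
$k-\Phi=(1-\psi)k+w$, we obtain
$\|k-\Phi\|_{\mathcal F}^2\le Ce^{-3\eta d^2}$.

Near $b_j$ we have $\Phi=-w$. Moreover $\kappa(\nu_j+1)\ge\nu_j$, so
$e^{-\phi}$ is bounded below there by a positive multiple of
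$|z-b_j|^{-2\nu_j}$. Integrability of $|w|^2e^{-\phi}$ forces $\Phi$ to vanish
to order at least $\nu_j$ at $b_j$. Using (B),
\[
\langle u,\Gamma^{-1}\Phi\rangle
=\sum_j\sum_{r<\nu_j}(-1)^rw_{j,r}\Phi^{(r)}(b_j)=0 .
\]
As $u$ is real, $|\Gamma u(\zeta)|=|\Gamma u(\bar\zeta)|$. Hence
\[
e^{-(\im\zeta)^2/2}|\Gamma u(\zeta)|
=|\langle u,\Gamma^{-1}(k-\Phi)\rangle|\le Ce^{-3\eta d^2/2},
\]
which is at most $e^{-\eta d^2}$ for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor} for \textup{(G)}]
Translate so that $x_0=0$. Take $\epsilon,\eta$ from Lemma~\ref{lem:excl},
and fix $\delta=\epsilon/100$ and $\gamma=\eta/100$. For $v\in H^{-m}(\R)$
write
\[
\widetilde v(y)=e^{-y^2/2}\Gamma v(iy)=\langle v,e^{-x^2/2+ixy}\rangle,
\qquad[v]_\Lambda=\max_{|y-\Lambda|\le\delta\Lambda}|\widetilde v(y)|.
\]
Then $|\widetilde v(y)|\le C(1+|y|)^m\|v\|_{H^{-m}}$, and $[v]_\Lambda$ is
continuous in $\Lambda$.

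\step{1}{The load occupies every high band}
We claim that
\begin{equation}\label{eq:band}
[f]_\Lambda>2e^{-\gamma\Lambda^2}\qquad\text{for all large }\Lambda .
\end{equation}
With $Z$ a standard normal variable,
\[
\langle f,e^{i\xi x-\Lambda x^2/2}\rangle
=\mathbb E\,\widetilde f\bigl(\xi+\sqrt{\Lambda-1}\,Z\bigr).
\]
Suppose that \eqref{eq:band} fails along a sequence $\Lambda\to\infty$. By the
Gaussian tail bound, the right side is then $O(e^{-c\Lambda})$ for
$|\xi-\Lambda|\le\delta\Lambda/2$ along that sequence. Inserting $\chi$ changes
the left side by $O(e^{-c\Lambda})$ and turns it into
$\overline{F(\Lambda,\xi)}$. This contradicts Assumption~\ref{asu}.

\step{2}{Network and residual share no high band}
Scaling $g$ scales its stationary states, so we may take $\|g\|_H$ small. Let
$u$ be stationary with $\nu(u)\le\nu$, and set
\[
R(z)=\Gamma(f-Lu)(z)=(g-u,K(\cdot-z))_H .
\]
We have $\|K(\cdot-z)\|_{H^m}^2\le C(1+y^2)^me^{y^2}$. By \eqref{eq:stat} and
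\eqref{eq:apriori}, $u$ and $R$ satisfy the size and vanishing conditions of
Lemma~\ref{lem:excl}.

Let $\Lambda$ be large and suppose that
$[f-Lu]_\Lambda>e^{-\gamma\Lambda^2}$. The lemma applies with $d=\Lambda/6$ at
some point $z_1$ of the segment $\{iy:|y-\Lambda|\le\delta\Lambda\}$. The disc
$D(z_1,\epsilon\Lambda/24)$ contains all points within distance $1$ of this
segment. Since $\Gamma(Lu)=L\Gamma u$, Cauchy's estimates give
$[Lu]_\Lambda\le Ce^{C\Lambda-\eta\Lambda^2/36}$. Thus there is
$\Lambda_0\ge1$, independent of $u$, such that for all $\Lambda\ge\Lambda_0$
we have both the inequality in \eqref{eq:band} and
\begin{equation}\label{eq:either}
\min\bigl\{[Lu]_\Lambda,\ [f-Lu]_\Lambda\bigr\}\le e^{-\gamma\Lambda^2}.
\end{equation}

\step{3}{Connectedness}
Consider the closed sets
\[
\{\Lambda\ge\Lambda_0:[Lu]_\Lambda\le e^{-\gamma\Lambda^2}\},\qquad
\{\Lambda\ge\Lambda_0:[f-Lu]_\Lambda\le e^{-\gamma\Lambda^2}\}.
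\]
They cover $[\Lambda_0,\infty)$ by \eqref{eq:either} and are disjoint by
\eqref{eq:band}. The first is nonempty: $u$ is a finite sum of Gaussian
derivatives, so $|\widetilde{Lu}(y)|$ is at most a polynomial times
$e^{-y^2/4}$. Hence the second set is empty. At $\Lambda=\Lambda_0$ this gives
\[
e^{-\gamma\Lambda_0^2}<[f-Lu]_{\Lambda_0}\le C\Lambda_0^m\|g-u\|_H ,
\]
a lower bound independent of $u$.
\end{proof}

\begin{remark}[Some analytic loads]
The load entered only through \eqref{eq:band}. This also holds for every
nonzero real rational $f\in L^2(\R)$, such as $(1+x^2)^{-1}$. Indeed, moving
the contour to $\R+iy$ writes $\widetilde f(y)$, for large $y$, as a fixed
nonzero exponential polynomial plus $O(e^{-y^2/2})$. Translations act on that
exponential polynomial through a one-parameter matrix group, so its maximum
modulus on $[\Lambda,\Lambda+1]$ is at least $ce^{-C\Lambda}$. In model (G),
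Theorem~\ref{thm:floor} and Corollary~\ref{cor:main} therefore hold for these
loads too.
\end{remark}

\subsection{Tanh translates}\label{app:tanh}
Let $I=[-\tanh a,\tanh a]$ and $U=(\C\cup\{\infty\})\setminus I$. The relation
$\tau=\frac12(\tanh a)(\omega+\omega^{-1})$ defines a conformal map
$\tau\mapsto\omega(\tau)$ of $U$ onto the unit disc. It sends $E$ to a compact
subset of $(-1,1)$. For $e\in E$, the Green function of $U$ with pole $e$ is
\[
G_e=-\log|B_e|,\qquad B_e=\frac{\omega-\omega(e)}{1-\omega(e)\omega}.
\]
These formulas give two facts, uniformly in $e\in E$. First,
\begin{equation}\label{eq:holder}
G_e(\tau)\le C\dist(\tau,I)^{1/2}\qquad\text{near }I .
\end{equation}
Second, there is $\rho_0\in(0,\frac12)$, with
$[x_0-2\rho_0,x_0+2\rho_0]\subset\Omega$, such that on $D(x_0,2\rho_0)$
\begin{equation}\label{eq:phase}
G_e(\tanh z)=|\im\vartheta_e(z)|,\qquad
c\le\re\vartheta_e'\le|\vartheta_e'|\le C .
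\end{equation}
Here $\vartheta_e$ is holomorphic, real on the real axis, and zero at $x_0$.

To see \eqref{eq:phase}, continue $\omega(\tanh z)$ analytically from $y>0$
across the real axis. On the axis it has modulus one and nonzero derivative.
Let $\vartheta_e$ be $-i\log B_e(\tanh z)$ plus a real constant. Then
$\vartheta_e'(x_0)$ is a fixed positive multiple of a value of the Poisson
kernel at $\omega(e)$, and compactness gives the bounds on a small disc. The
formula for $y<0$ follows by conjugation. Note that $\im\vartheta_e$ has the
sign of $y$ and modulus at least $c|y|$.

Now let $u$ be stationary, of large degree $N$, and write $Q=Q(u)$. Let $G_0$
be the sum of $G_e$ over the $N$ poles of $u$ as a function of $\tau$, counted
with multiplicity. Let $G_1$ be the sum over the $Q$ distinct poles
$\coth b_j$. Let $\Theta_0,\Theta_1$ be the corresponding sums of the
$\vartheta_e$, and put
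\[
\Theta=\Theta_0+\tfrac12\Theta_1 .
\]
The next lemma shows that $e^{-i\Theta}$ oscillates too fast for the network
and too slowly for its residual.

\begin{lemma}[A gap of width $Q$]\label{lem:gap}
There is $c_0>0$ with the following property. For each
$\rho\in(0,\rho_0]$ there are a constant $C_\rho$ and a cutoff
$\chi\in C_c^\infty(x_0-\rho,x_0+\rho)$, equal to $1$ near $x_0$, such that
\[
|\langle f,\chi e^{-i\Theta}h\rangle|\le C_\rho N^{C}
\max_{\rho/4\le|z-x_0|\le\rho}e^{-c_0Q|y|}|h(z)|
\]
for every $h$ holomorphic on $D(x_0,2\rho_0)$. The cutoff and the constants do
not depend on $u$.
\end{lemma}

\begin{proof}
\step{1}{The network}
The function $\log|u|-G_0$ is subharmonic on $U$. On $I$ it is at most
$\log\|u\|_{L^\infty(\Omega)}\le C$, by \eqref{eq:apriori}. Hence
$|u|\le Ce^{G_0}$. Cauchy's estimates on discs of radius $\rho_0/N$ give
\begin{equation}\label{eq:ubound}
|Lu(z)|\le CN^Ce^{|\im\Theta_0(z)|}\qquad(|z-x_0|\le\rho_0).
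\end{equation}

\step{2}{The residual}
Set $R(z)=(g-u,\coth(\cdot-z))_H$. For $s\in\Omega$ and $\tau=\tanh z$,
\[
\coth(s-z)=\frac{1-\tau\tanh s}{\tanh s-\tau}.
\]
So $R$ is a holomorphic function of $\tau\in U$, and
$|R|\le C(1+\dist(\tau,I)^{-m-1})$.

Since $\coth(s-b-i\pi/2)=\tanh(s-b)$, condition \eqref{eq:stat} makes $R$
vanish to order at least $\nu_j+1$ at $\tau=\coth b_j$. Near $\tau=\pm1$, a
local coordinate is $e^{\mp2z}$, and
\[
\coth(s-z)=\mp\Bigl(1+2\sum_{r\ge1}e^{\pm2rs}e^{\mp2rz}\Bigr).
\]
Stationarity therefore makes $R$ vanish to order at least $\nu_\pm$ at
$\pm1$. It follows that $\log|R|+G_0+G_1$ is subharmonic on $U$.

By \eqref{eq:holder}, $G_0+G_1\le C$ where $\dist(\tau,I)\le N^{-2}$. On the
rest of $U$, the maximum principle gives $|R|e^{G_0+G_1}\le CN^{2m+2}$. Near
$x_0$ we have $\dist(\tanh z,I)\ge c|y|$. Thus
\begin{equation}\label{eq:Rbound}
|R(z)|\le CN^C|y|^{-m-1}e^{-|\im\Theta_0(z)|-|\im\Theta_1(z)|}
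\qquad(|z-x_0|\le\rho_0,\ y\ne0).
\end{equation}

\step{3}{Testing between the two phases}
Choose $\chi$ equal to $1$ for $|x-x_0|\le\rho/4$ and supported in
$|x-x_0|<\rho/2$. Extend it by
\[
\widetilde\chi(z)=\chi(x_0+y)\sum_{r=0}^{m+1}\chi^{(r)}(x)\frac{(iy)^r}{r!}.
\]
Then $|\dbar\widetilde\chi|\le C_\rho|y|^{m+1}$, and $\dbar\widetilde\chi$ is
supported in $\rho/4\le|z-x_0|\le\rho$. Put
$\varphi=\widetilde\chi e^{-i\Theta}h$. The function
$\coth(s-z)-(s-z)^{-1}$ is holomorphic for $|y|<\pi$, so the Cauchy--Pompeiu
formula reads
\[
\varphi(s)=\frac1\pi\int\coth(s-z)\,\dbar\varphi(z)\,dA(z)\qquad(s\in\Omega).
\]
This integral converges in $H^m(\Omega)$. Pair it with $g-u$, and apply
Stokes' formula to $\varphi\,Lu$ in the lower half-plane. We obtain
\[
\langle f,\varphi\rangle
=\langle f-Lu,\varphi\rangle+\langle Lu,\varphi\rangle
=\frac1\pi\int R\,\dbar\varphi\,dA-2i\int_{y<0}Lu\,\dbar\varphi\,dA .
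\]
In the first integral use \eqref{eq:Rbound} and
$|e^{-i\Theta}|\le e^{|\im\Theta_0|+|\im\Theta_1|/2}$. In the second use
\eqref{eq:ubound} and $|e^{-i\Theta}|=e^{-|\im\Theta_0|-|\im\Theta_1|/2}$.
Both integrands are at most $C_\rho N^Ce^{-|\im\Theta_1|/2}|h|$. Since
$|\im\Theta_1|\ge cQ|y|$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
\step{1}{The sublinear bound}
Fix $\gamma>0$ and suppose that $Q\ge\gamma N$. Set $\Lambda=\Theta'(x_0)$, so
that $cN\le\Lambda\le CN$. For $|\xi-\Lambda|\le\rho\Lambda$ take
\[
h(z)=\exp\bigl(i\Theta(z)-i\xi(z-x_0)-\Lambda(z-x_0)^2/2\bigr).
\]
Then $\langle f,\chi e^{-i\Theta}h\rangle=F(\Lambda,\xi)$. On $D(x_0,\rho)$ we
have $|\Theta''|\le CN$, so $|\im\Theta-\Lambda y|\le CN\rho|y|$ and
\[
\log|h(z)|\le CN\rho|y|-\Lambda(x-x_0)^2/2 .
\]
Fix $\rho$ with $C\rho\le c_0\gamma/2$. Lemma~\ref{lem:gap} gives
\[
\max_{|\xi-\Lambda|\le\rho\Lambda}|F(\Lambda,\xi)|
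\le C_\gamma N^Ce^{-c_\gamma N}
\]
with $c_\gamma>0$. Since $\Lambda$ is comparable to $N$, Assumption~\ref{asu}
bounds $N$ in terms of $\gamma$. This proves that $Q=o(N)$.

\step{2}{The logarithmic bound}
Now let $x_0$ be a jump point. Fix $\rho\le\min(\rho_0,c_0/2)$ so that $f$ has
the form in the definition of a jump on $(x_0-\rho,x_0+\rho)$. Take
$h(z)=e^{-Q(z-x_0)^2}$. On $D(x_0,\rho)$,
\[
e^{-c_0Q|y|}|h(z)|\le e^{-c_0Q|y|/2-Q(x-x_0)^2}.
\]
Lemma~\ref{lem:gap} therefore gives
\[
|\langle f,\chi e^{NS}\rangle|\le CN^Ce^{-cQ},
\qquad S=-\frac{i\Theta+Q(x-x_0)^2}{N}.
\]
By \eqref{eq:phase}, these functions $S$ are bounded in
$C^\infty[x_0-\rho,x_0+\rho]$ and satisfy $S(x_0)=0$, $\re S\le0$ and
$|S'|\ge c$. By Lemma~\ref{lem:jump} below, the left side is at least
$cN^{-k}$ for a fixed $k$ and all large $N$. Hence $Q\le C\log N$. The
remaining $N$ are covered by $Q\le N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor} for \textup{(T)}]
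If $\nu(u)\le\nu$, then $N\le\nu(Q+2)$. By Theorem~\ref{thm:cond}, $N$ is at
most some $N_0(\nu)$. Thus $J(u)\ge\min_{\cC_{N_0(\nu)}}J$. This minimum is
positive because $g$ is not a block state.
\end{proof}

\subsection{Variational consequences}\label{app:cons}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part (i) is Theorem~\ref{thm:floor} with $\nu=1$, and (ii) follows from (i)
and \eqref{eq:dense}.

For (iii), the loss is smooth and nonnegative, so the flow exists for all
positive times. If $\|\theta(t)\|_2\not\to\infty$, the trajectory has a limit
point as $t\to\infty$. By LaSalle's principle that point is critical. Its loss
is below $\varepsilon_1$, contrary to (i).

For (iv), $u_P$ is stationary, and $J(u_P)<\varepsilon_\nu$ for large $P$.
Hence $\nu(u_P)>\nu$. The restricted class lies between $\cM_P$ and $\cC_P$,
so a minimizer on it would also be a minimizer on $\cC_P$.
\end{proof}

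\begin{proof}[Proof of Theorem~\ref{thm:growth}]
\step{1}{Coordinates}
First, $\deg u_P=P$. Otherwise we could add any translate to $u_P$ within
$\cC_P$. Then $g-u_P$ would be orthogonal to a dense subspace, and $g$ would
be a block state.

In (G), put $A(t)=K(\cdot-t)$, $t_k=b_k$ and $\omega_k=w_k$. In (T), put
$A(t)=\tau/(1-t\tau)$, $t_k=\tanh b_k$ and $\omega_k=(1-t_k^2)w_k$, as in
\eqref{eq:mobius}. The map $A$ is holomorphic near $\R$ in (G) and near
$[-1,1]$ in (T). Its derivatives $A^{(r)}(t)$ at distinct points of these sets
are linearly independent, also modulo constants. Every network has the form
\begin{equation}\label{eq:pq}
u=c+\frac1{2\pi i}\oint A(z)\frac{p(z)}{q(z)}\,dz,\qquad
q=\prod_{k=1}^P(z-t_k),\qquad\frac pq=\sum_{k=1}^P\frac{\omega_k}{z-t_k},
\end{equation}
where $c=0$ in (G). Likewise, $u_P$ has this integral form with data
$(c_*,p_*,q_*)$, where $q_*$ is monic of degree $P$, $\deg p_*<P$, and
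$p_*,q_*$ are coprime. The multiplicities of $u_P$ are those of the roots of
$q_*$.

\step{2}{Convergence of the coordinates}
Let $(c_n,p_n,q_n)$ be the data of $u_{\theta_n}$. For each admissible $q$,
the linear map $(c,p)\mapsto u$ is injective, and it depends continuously on
$q$. So $(c_n,p_n)$ converges along any subsequence on which $q_n$ does.

In (T) the roots of $q_n$ lie in $[-1,1]$. Every limit point of $q_n$ thus
gives a representation of $u_P$, and must equal $q_*$. In (G) we have
$q_n(\partial_x)(e^{x^2/2}u_{\theta_n})=0$. Any limit point of
$q_n/\|q_n\|$ is a nonzero polynomial of degree at most $P$ that annihilates
$e^{x^2/2}u_P$. It is therefore a constant multiple of $q_*$. In both cases
$(c_n,p_n,q_n)\to(c_*,p_*,q_*)$. In particular, the centres converge to those
of $u_P$, with multiplicity and up to order.

\step{3}{The lower bound}
The differential of $(c,p,q)\mapsto u$ at $(c_*,p_*,q_*)$ is injective.
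Indeed, by linear independence, a vector in its kernel satisfies $\dot c=0$
and $q_*\dot p=p_*\dot q$. Coprimality and $\deg\dot q<P$ then give
$\dot p=\dot q=0$. Hence $\|q_n-q_*\|\le C\delta_n$, where
$\delta_n=\|u_{\theta_n}-u_P\|_H$.

Let $\beta$ be a root of $q_*$ of multiplicity $\nu$. Integrate over a small
fixed circle about $\beta$, and sum over the roots of $q_n$ inside it:
\begin{align*}
\sum(t_k-\beta)^2&=\frac1{2\pi i}\oint(z-\beta)^2\frac{q_n'}{q_n}\,dz
=O(\delta_n),\\
\sum\omega_k(t_k-\beta)^{\nu-1}
&\longrightarrow\frac1{2\pi i}\oint(z-\beta)^{\nu-1}\frac{p_*}{q_*}\,dz\ne0 .
\end{align*}
The $t_k$ are real, so the first line gives $|t_k-\beta|\le C\delta_n^{1/2}$.
The second line and $|\omega_k|\le|w_k|$ give the stated bound.

\step{4}{Sharpness in \textup{(G)}}
Keep $p_*$, and split each multiple root of $q_*$ into points with spacing $h$
and the same mean. Then $q-q_*=O(h^2)$, so the state error is $O(h^2)$. The
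weights $p_*(t_k)/q'(t_k)$ are $O(h^{1-\nu})$.
\end{proof}

\section{Admissible loads}\label{app:loads}

\begin{lemma}[Oscillatory integrals at a jump]\label{lem:jump}
Let $f$ have a jump at $x_0$. Let $\chi$ be a cutoff equal to $1$ near $x_0$
and supported in an interval where $f$ has the form in that definition. Let
$S$ range over complex functions that are bounded in $C^\infty$ on this
interval, with $S(x_0)=0$, $\re S\le0$ and $|S'|\ge c>0$. Then there are
$k\ge0$ and $c'>0$ such that
$|\langle f,\chi e^{\Lambda S}\rangle|\ge c'\Lambda^{-k}$ for all large
$\Lambda$, uniformly in $S$.
\end{lemma}

\begin{proof}
Let $\psi$ be compactly supported and smooth up to $x_0$ from each side.
Integrating by parts on each side gives
\[
\int\psi e^{\Lambda S}dx=-\frac{\psi(x_0+)-\psi(x_0-)}{\Lambda S'(x_0)}
-\frac1\Lambda\int_{x\ne x_0}\Bigl(\frac\psi{S'}\Bigr)'e^{\Lambda S}dx .
\]
If $f$ contains a point mass, this proves the claim with $k=0$. Otherwise, let
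$f^{(k-1)}$ be the first derivative with a nonzero jump $j_0$. Iterating the
identity gives
$\langle f,\chi e^{\Lambda S}\rangle
=j_0(-\Lambda S'(x_0))^{-k}+O(\Lambda^{-k-1})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loads}]
\step{1}{Loads vanishing on an interval}
Some component of $\Omega\setminus\supp f$ has an endpoint
$x_0\in\Omega\cap\supp f$. Since $f$ is real,
$|F(\Lambda,-\xi)|=|F(\Lambda,\xi)|$. After a translation and possibly a
reflection, we may therefore assume that $x_0=0$ and
$0\in\supp(\chi f)\subset[0,\infty)$.

Suppose that the inequality in Assumption~\ref{asu} fails for some
$\delta\in(0,1)$ along a sequence $\Lambda_n\to\infty$. Define
\[
\Psi_n(z)=\bigl\langle\chi f,\ s\mapsto e^{\Lambda_n(zs-s^2/2)}\bigr\rangle,
\qquad v_n=\Lambda_n^{-1}\log|\Psi_n| .
\]
The $v_n$ are subharmonic, and $v_n\le-\delta$ on the segment
$-i[1-\delta,1+\delta]$. The distribution $\chi f$ is bounded by a $C^m$ norm
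on any compact neighbourhood of its support. Letting that neighbourhood shrink
gives
\[
v_n(z)\le\tfrac12\max(\re z,0)^2+o(1)\qquad\text{uniformly for }|z|\le3 .
\]
In the half-disc $\{|z|<3,\ \re z<0\}$, the two-constants theorem yields
$v_n\le-\delta\mu+o(1)$, where $\mu(z)$ is the harmonic measure of the
segment. By reflection and Hopf's lemma, $\mu(z)\ge c|\re z|$ near $0$.

Let $\rho$ be small, and let $t$ be real with $|t|\le\rho/2$. At least a fixed
fraction of the circle $|z-t|=\rho$ lies in $\re z\le-\rho/4$. The sub-mean
inequality gives
\[
v_n(t)\le-c\rho+2\rho^2+o(1).
\]
For small $\rho$, then, $\Psi_n$ is exponentially small on $[-\rho/2,\rho/2]$.
But the functions $(\Lambda_n/2\pi)^{1/2}e^{-\Lambda_nt^2/2}\Psi_n(t)$ are
Gaussian mollifications of $\chi f$, and converge to it as distributions.
Hence $\chi f$ vanishes near $0$, a contradiction.

\step{2}{Jumps}
Apply Lemma~\ref{lem:jump} with $S=-i(x-x_0)-(x-x_0)^2/2$. This gives
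$|F(\Lambda,\Lambda)|\ge c\Lambda^{-k}$ for large $\Lambda$.

\step{3}{Adding a point source}
Here $F=F_1+t$, where $F_1$ is the transform of $f_1$. Suppose that the
inequality in Assumption~\ref{asu} fails for some $\delta$ at a large
$\Lambda$, and let $n=\lceil\Lambda\rceil$. With $Z$ standard normal,
\[
F(n,n)=\mathbb E\,F\bigl(\Lambda,\ n+\sqrt{n-\Lambda}\,Z\bigr).
\]
Since $|F(\Lambda,\xi)|\le C(\Lambda+|\xi|)^m$, we obtain
$|F_1(n,n)+t|\le e^{-\delta n/2}$. So for each exceptional $t$ there is an
integer $l\ge1$ such that $|t+F_1(n,n)|\le e^{-n/l}$ for infinitely many $n$.
For every $\alpha>0$ the series $\sum_ne^{-\alpha n/l}$ converges. The
exceptional set is thus contained in a countable union of sets of Hausdorff
dimension zero.
\end{proof}

\end{document}
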